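# The lifetime and the size of maximum likelihood coherent sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct Bayesian model reduction (DBMR) extracts coherent sets from transition data by maximizing a low rank likelihood. We determine its optimum for incompressible flows observed at resolution $\varepsilon\to0$ over a time $\tau\log(1/\varepsilon)$. For every $C^2$ area-preserving surface map and all but countably many $\tau$, the optimal likelihood gain converges to the largest entropy of a partition that leaves intact each mixing component with Lyapunov exponent above $2/\tau$. No ergodicity or hyperbolicity is assumed. The masses of the optimal sets are as equal as this constraint permits, which establishes for these systems the size sensitivity conjectured by Polzin, Klebanov, Nüsken and Koltai. For ranks growing like a power of $1/\varepsilon$ we obtain an explicit integral formula. For nondegenerate random flows in any dimension, macroscopic coherent sets exist precisely until $\tau=1/\chi^++1/\chi^-$, where $\chi^+$ and $-\chi^-$ are the extreme Lyapunov exponents. From dimension three on, this can be strictly before the initial state is forgotten.

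**MSC classification:** 37M10, 37D25, 37H15, 62M05, 94A17.

## 1 Introduction

### 1.1 Motivation and contributions

A coherent set is a region of a fluid that can still be told apart from its surroundings after it has been transported and observed with finite precision. In computations, the domain is divided into $n$ boxes, and the matrix $P$ of transition probabilities between boxes is approximated by a matrix of small rank $r$. The classical method [FSM10] uses singular vectors. DBMR [GH17] maximizes the likelihood over models that sort the boxes into $r$ groups, each with a common transition law.

Polzin, Klebanov, Nüsken and Koltai [PKNK23] compared the two methods. They proved that the DBMR model is a projection of $P$, and they bounded its Frobenius error by its Kullback–Leibler error, with an a priori constant of order $n$. In their experiments DBMR returned large sets where the classical method returned small ones, and they conjectured that the entropic form of the objective explains this. They also left open whether DBMR needs fewer data. Behind both questions lies a more basic one: *which sets does the likelihood select in a given flow, and for how long are there any to select?*

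We answer it in the limit of small boxes, of diameter about $\varepsilon$, for flow times $t\sim\tau\log(1/\varepsilon)$. The answer is governed by the *lifetime*
$$\tau_*=\frac1{\chi^+}+\frac1{\chi^-},\tag{1}$$
where $\chi^+$ and $\chi^-$ are the fastest rates of stretching and contraction. Our contributions are as follows.

1. **Periodic planar flows.** For every smooth area-preserving surface map we find the limit of the optimal likelihood and the masses of the optimal sets (Theorem 10). A chaotic component can be subdivided at will until its lifetime has passed, and it is indivisible afterwards. DBMR selects the masses of largest entropy compatible with this rule.
2. **The value of rank.** For the same maps and rank $r\approx\varepsilon^{-\beta}$, the likelihood gain is, to leading order, $\log(1/\varepsilon)\int\min\{\beta,(2-\tau\chi^+)_+\}\,d\mu$, where $\mu$ is normalized area (Theorem 12).
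3. **Random flows.** In every dimension, the optimal gain drops from $\log r$ to $0$ at $\tau_*$ (Theorem 13). If there are at least three distinct Lyapunov exponents, a period follows in which the initial and final states share information of order $\log n$, although no DBMR model of fixed rank captures any of it.
4. **Data.** The fixed rank results hold as soon as the number of samples per box diverges. The classical method needs order $\log n$ samples per box (Proposition 15).

The proofs look at the flow at one intermediate time. Before the lifetime, both observations locate the particle at that time. After it, the first observation is nearly constant along unstable manifolds and the second along stable manifolds. The main task is to show that two such functions are uncorrelated, however rapidly they oscillate. On surfaces this follows from a product structure. In higher dimension the two families of fastest manifolds need not span the space, and we prove a compactness lemma instead (Appendix B).

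Sections 2 and 3 fix the setting, and Section 4 collects estimates common to both cases. The main results are in Sections 5 and 6. Section 7 treats finite data and examples.

### 1.2 Related work

**Likelihood and information.** Clustering by likelihood is equivalent to maximizing mutual information [DMK03, GPKK15]. An entropy term favoring balanced clusters also appears in the analysis of hard assignment methods in [KMN97]. These works treat general data and do not determine what a flow allows.

**Lifetimes.** The theory of coherent sets usually fixes the flow time [FSM10, Fro15]. The closest results for growing times concern the dissipation time. Fannjiang and Wołowski [FW03] found its exact asymptotics for diagonalizable ergodic toral automorphisms. Fannjiang, Nonnenmacher and Wołowski [FNW04] gave logarithmic upper and lower bounds, with different constants, for Anosov maps. These results concern the second singular value, which ignores the size of a set, and their upper bounds use linearity or a rate of mixing.

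**Predictability.** The picture of information being lost linearly at the entropy rate goes back to [Sha81, PKL86]. The case $r=n$ of Theorem 12 proves it for all smooth area-preserving surface maps, up to the time when no information of leading order is left. Contribution 3 is a dynamical instance of the distinction between common and mutual information [GK73].

**Techniques.** We use Pesin theory as stated in Section 3.3. We also borrow Ruelle's box count [Rue78], the weak-limit form of Hopf's argument [Cou07], and the use of product structure to obtain independence [OW73]. Splitting time in the middle is familiar from semiclassical analysis [AN07]. For random flows we use the two-point motion, as in [DKK04], and a hypothesis modeled on Pitt's local nondeterminism [Pit78].

## 2 Notation

We write $[r]=\{1,\dots,r\}$, $\Delta_r$ for the probability vectors in $\mathbb R^r$, $D_p$ for the diagonal matrix with diagonal $p$, and $B(x,\rho)$ for an open ball. Entropy and mutual information are denoted by $H$ and $I$. Constants $C$ do not depend on $n$. We use two standard facts.

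**(E1)** If $Z$ takes at most $m$ values and can be guessed from $Y$ with error probability $e$, then $H(Z\mid Y)\le e\log m+H(e,1-e)$. Consequently $|H(u)-H(v)|\le\|u-v\|_1\log m+\log2$ on $\Delta_m$.

**(E2)** If $Z$ takes values in $[r]$, then $I(Z;Y)$ is uniformly continuous in the joint law with respect to $\|\cdot\|_1$, with a modulus depending only on $r$. Indeed, $H(Z\mid Y)$ is the sum, over the values of $Y$, of a continuous $1$-homogeneous function $f$ on $\mathbb R_{\ge0}^r$. Such a function satisfies $|f(u)-f(v)|\le\delta\|u+v\|_1+C_\delta\|u-v\|_1$ for every $\delta>0$.

## 3 Coherent sets at finite resolution

### 3.1 Problem setup

Let $M$ be a closed connected Riemannian manifold of dimension $d\ge2$, scaled to have diameter at most $1$, with normalized volume $\mu$. A *flow* is a sequence $(T_l)_{l\in\mathbb Z}$ of volume-preserving diffeomorphisms such that the maps $T_l^{\pm1}$ are uniformly bounded in $C^2$. The map from time $0$ to time $t\in\mathbb Z$ is $\Phi_t$, so that $\Phi_t=T_{t-1}\circ\dots\circ T_0$ for $t>0$.

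We consider two cases. In the **periodic case**, $d=2$ and $T_l=T$ for all $l$. In the **random case**, $d$ is arbitrary and the following holds.

**Definition 1 (Nondegenerate random flow).** The maps $T_l$ are independent and identically distributed, with a deterministic $C^2$ bound. Moreover, there are constants $C,D$ such that, for all $z\in M$ and $\eta\in(0,1]$, the conditional law of $T_0(z)$ given the restriction of $T_0$ to $M\setminus B(z,\eta)$ has $\mu$-density at most $C\eta^{-D}$.

This asks for some randomness at every scale. It may be arbitrarily weak (Example 18).

**Definition 2 (Observation scheme).** Put $\varepsilon=n^{-1/d}$ and $L=\log(1/\varepsilon)$. An *observation scheme* is a sequence of Borel maps $\phi=\phi^{(n)}:M\to\Delta_n$, $n\to\infty$, with the following properties.

- **(O1)** Each $\phi_j$ vanishes outside a set $B_j$ of diameter less than $C_0\varepsilon$, and $p_j:=\int\phi_j\,d\mu\ge1/(C_0n)$.
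- **(O2)** The oscillation $\omega_\rho(x):=\sup_{x'\in B(x,\rho)}\|\phi(x)-\phi(x')\|_1$ satisfies $\int\omega_\rho\,d\mu\to0$ whenever $\rho/\varepsilon\to0$.

The indicator functions of a regular grid (Ulam's method) are an example. So is a grid preceded by a random displacement of size $O(\varepsilon)$, as in [PKNK23]. Note that (O1) implies $p_j\le C/n$.

Draw $x\sim\mu$. Given $x$, draw $X\sim\phi(x)$ and $Y\sim\phi(\Phi_tx)$ independently. Both have law $p$, and the transition matrix is $P_{ij}=\mathbb P[Y=i\mid X=j]$. In the random case, $P$ and all entropies are computed for a fixed realization of the flow. Throughout,
$$n\to\infty,\qquad t/L\to\tau\in[0,\infty).$$
A fixed flow time corresponds to $\tau=0$.

### 3.2 Likelihood and coherence

An assignment $\gamma:[n]\to[r]$ defines the latent state $Z=\gamma(X)$, the input sets $E_k=\gamma^{-1}(k)$, and the affiliation matrix $\Gamma_{kj}=\delta_{k\gamma(j)}$. For given $\gamma$, the most likely model $\Lambda=\lambda\Gamma$ has $\lambda_{ik}=\mathbb P[Y=i\mid Z=k]$. Its log-likelihood per sample is $-H(Y\mid Z)$. Its gain over the rank one model is therefore $I(Z;Y)$, and its Kullback–Leibler error is $I(X;Y)-I(Z;Y)$.

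> **Problem 1 (DBMR at fine resolution).** Determine the asymptotics of $\mathcal I_r:=\max_\gamma I(\gamma(X);Y)$ and of the maximizing assignments.

We call a sequence of assignments *optimal* if $I(\gamma(X);Y)=\mathcal I_r-o(1)$. As in [PKNK23], the output sets $F_k$ are obtained by assigning $i$ to an index $k$ that maximizes $\lambda_{ik}$. The *degree of coherence* $\mathcal C_r(\Lambda)\le r$ is the sum of the $r$ largest singular values of $\widetilde\Lambda=D_p^{-1/2}\Lambda D_p^{1/2}$, and $\mathcal C_r(P)$ is defined in the same way.

**Lemma 3.** Suppose that $H(Z\mid Y)\to0$ and that the masses $p(E_k)$ are bounded away from zero. Then the assignments are *asymptotically perfectly coherent*, meaning that
$$\mathbb P[Y\in F_k\mid X\in E_k]\to1,\qquad \mathbb P[X\in E_k\mid Y\in F_k]\to1,\qquad \mathcal C_r(\Lambda)\to r.$$

*Proof.* Since $1-\max_ku_k\le H(u)$, the best guess of $Z$ from $Y$ has vanishing error probability. The partition $(F_k)$ minimizes $\sum_k\mathbb P[Y\notin F_k\mid Z=k]$, so this sum tends to zero. This gives the first two limits.

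Normalizing the vectors $D_p^{1/2}\mathbf 1_{E_k}$ and $D_p^{1/2}\mathbf 1_{F_k}$ gives orthonormal systems $(e_k)$ and $(f_k)$ with
$$\langle f_k,\widetilde\Lambda e_k\rangle=\frac{\mathbb P[X\in E_k,\,Y\in F_k]}{\sqrt{p(E_k)p(F_k)}}\to1.$$
By Ky Fan's inequality, the sum over $k$ is at most $\mathcal C_r(\Lambda)$. ∎

### 3.3 Tools from smooth ergodic theory

For a linear map $A$, let $\|A\|_\wedge$ be the product of its singular values exceeding $1$. By Kingman's theorem, the limits
$$\chi^\pm(x)=\lim_{l\to\infty}\tfrac1l\log\|D\Phi_l(x)^{\pm1}\|,\qquad h(x)=\lim_{l\to\infty}\tfrac1l\log\|D\Phi_l(x)\|_\wedge$$
exist almost surely and in $L^1$. Here $h$ is the sum of the positive Lyapunov exponents. We define $\tau_*\in(0,\infty]$ by (1).

In the periodic case, $\chi^+=\chi^-=h=:\chi$, so $\tau_*=2/\chi$ is a function of $x$. In the random case the one-point motion is ergodic by Lemma 19, so these quantities are constants [Kif86, Ch. I]. Volume preservation implies that $\chi^+>0$ if and only if $\chi^->0$.

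Where $\chi^+>0$, let
$$W^u(z)=\Big\{z':\limsup_{l\to\infty}\tfrac1l\log \operatorname{dist}(\Phi_{-l}z,\Phi_{-l}z')\le-\chi^+\Big\},$$
and define $W^s(z)$ likewise with $\Phi_l$ and $\chi^-$. On surfaces these are, almost everywhere, the usual unstable and stable manifolds. In the periodic case we use the following results.

- **(P1)** [Pes77] Up to a null set, $\{\chi>0\}$ is a countable disjoint union of sets of positive measure, the *Pesin components*. They are permuted by $T$ in finite cycles, and $\chi$ has a constant value $\chi_A$ on each component $A$. The first power of $T$ that preserves $A$ is Bernoulli on it.
- **(P2)** (Absolute continuity; [Pes77], [BP07, §8.6].) Up to a null set, each component is a countable disjoint union of sets $R$ of positive measure carrying measurable labels $\xi^u,\xi^s:R\to\mathbb R$ with the following properties. Each level set of $\xi^u$ lies in one $W^u$, and each level set of $\xi^s$ lies in one $W^s$. The law of $(\xi^u,\xi^s)$ under $\mu(\cdot\mid R)$ is absolutely continuous with respect to the product of its marginals. The labels record where the local manifolds meet two fixed transversals.
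- **(P3)** ([LY85, Theorem B] together with (P1).) A measurable function on a component that, off a null set, is constant on every $W^u$ is almost everywhere constant. The same holds for $W^s$.

In the random case we use absolute continuity in the following form.

- **(P4)** [LQ95, Ch. III] Let $\chi^+>0$. For almost every $(T_l)_{l\ge0}$ there is a measurable partition of $M$ such that almost every element lies in an embedded $C^1$ disc of positive dimension inside one $W^s$, and the conditional measure of $\mu$ is absolutely continuous on that disc. Applied to the inverse maps, this gives such a partition for $W^u$, depending only on $(T_l)_{l<0}$.

**Definition 4.** A Pesin component $A$ has *expired* if $\tau\chi_A>2$. A measurable partition of $M$ is *admissible* if each expired component lies in one of its sets, up to a null set. We write $\mathcal H_r(\tau)$ for the supremum of the entropies of admissible partitions into at most $r$ sets.

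## 4 Loss of resolution along the flow

We choose the intermediate time $s=\lfloor t\chi^-/(\chi^++\chi^-)\rfloor$ in the random case with $\chi^+>0$, and $s=\lfloor t/2\rfloor$ otherwise. Then
$$s\chi^+/L\to\tau/\tau_*,\qquad (t-s)\chi^-/L\to\tau/\tau_*.\tag{2}$$
Lemmas 5 and 7 also apply to the inverse flow, with $\chi^-$, $W^s$ and $t-s$ in place of $\chi^+$, $W^u$ and $s$.

### 4.1 Before the lifetime

**Lemma 5.** Let $\delta>0$. With probability tending to one, either $\tau/\tau_*(x)+\delta\ge1$ or
$$\Phi_s\big(B(x,C_0\varepsilon)\big)\subset B\big(\Phi_sx,\ \varepsilon^{1-\tau/\tau_*(x)-\delta}\big).$$

*Proof.* Fix $N$. There is $\eta>0$ such that every composition $\Phi$ of $N$ consecutive maps satisfies
$$\operatorname{dist}(\Phi y,\Phi y')\le2\|D\Phi(y)\|\operatorname{dist}(y,y')\quad\text{whenever }\operatorname{dist}(y,y')\le\eta.$$
Let $Q$ be the product of these factors over the first $\lfloor s/N\rfloor$ blocks of the orbit of $x$, multiplied by a Lipschitz constant for the remaining maps. All factors are at least $1$. Hence $\Phi_s(B(x,\rho))\subset B(\Phi_sx,Q\rho)$ whenever $Q\rho\le\eta$.

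By stationarity and the invariance of $\chi^+$,
$$\mathbb E|\log Q-s\chi^+|\le s\delta_N+O_N(1),\qquad \delta_N:=\mathbb E\big|N^{-1}\log(2\|D\Phi_N\|)-\chi^+\big|.$$
By Markov's inequality and (2), $Q\le\varepsilon^{-\tau/\tau_*-\delta/2}$ outside an event of probability at most $C\delta_N/\delta+o(1)$, with $C$ independent of $N$. This bound on $Q$ implies the assertion for small $\varepsilon$. Finally, $\delta_N\to0$ as $N\to\infty$. ∎

A sequence of finite-valued functions $Z^*=Z^*_n(x)$ is *readable from $X$* if it can be guessed from $X$ with error probability tending to zero. We use the following observation. Suppose that $Z^*$ takes equal values at any two points of a set $G$ that are closer than $C_0\varepsilon$. Guessing its common value on $G\cap B_X$ then fails with probability at most $1-\mu(G)$.

**Proposition 6.** Let $\zeta:M\to[r]$ be measurable. In the periodic case, assume that its level sets form an admissible partition and that $\mu(\tau\chi=2)=0$. In the random case, assume $\tau<\tau_*$. Then $Z^*=\zeta(\Phi_sx)$ is readable from $X$ and from $Y$, and
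$$\mathcal I_r\ge H(\zeta)-o(1).$$
In the random case these statements hold in probability.

*Proof.* Fix $\delta>0$. Choose finitely many expired components such that the remaining ones have total measure less than $\delta$. In the random case there are none. Let $\iota(x)$ record which chosen component contains $x$, if any.

By Lusin's theorem, $\zeta$ and $\iota$ are continuous on a compact set $K$ with $\mu(K)>1-\delta$. Being finite-valued, each takes equal values at points of $K$ that are closer than some $\eta>0$.

Let $G$ consist of the points $x\in K\cap\Phi_s^{-1}K$ that either lie in a chosen component or satisfy $\Phi_s(B(x,C_0\varepsilon))\subset B(\Phi_sx,\eta)$. Outside the expired components we have $\tau<\tau_*$ almost everywhere. Lemma 5 therefore gives $\mathbb E\,\mu(G)\ge1-3\delta-o(1)$.

Take $x,x'\in G$ closer than $C_0\varepsilon<\eta$. Then $\iota(x)=\iota(x')$. If both lie in a chosen component $A$, then $Z^*(x)=Z^*(x')$ after a null set is discarded, because $T^sA$ is an expired component. Otherwise $\Phi_sx$ and $\Phi_sx'$ are points of $K$ closer than $\eta$, and again $Z^*(x)=Z^*(x')$.

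Thus $Z^*$ is readable from $X$. Time reversal shows that it is readable from $Y$. Let $\gamma(X)$ be the guess of $Z^*$. By (E1) and (E2), $I(\gamma(X);Y)\to H(Z^*)=H(\zeta)$. ∎

### 4.2 After the lifetime

We now shift time so that the intermediate time is $0$. Given the position $z$ at that time, $X$ and $Y$ are independent with laws
$$\phi^-(z)=\phi(\Phi_{-s}z),\qquad\phi^+(z)=\phi(\Phi_{t-s}z).$$

**Lemma 7.** Fix the flow and a set $A$ on which $\chi^+$ is constant. Let $s$ be any sequence with $\liminf s\chi^+/L>1$ on $A$. Every subsequence has a further subsequence along which, for almost every $z\in A$ and all $z'\in W^u(z)$,
$$\|\phi^-(z)-\phi^-(z')\|_1\to0.$$
Consequently, let $\nu=\mu(\cdot\mid R)$ with $R\subset A$, and let $\xi$ be a measurable partition of $R$ whose elements lie in unstable manifolds. Then
$$\int\|\phi^--\mathbb E_\nu[\phi^-\mid\xi]\|_1\,d\nu\to0.\tag{3}$$

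*Proof.* Choose $\delta>0$ with $\liminf s\chi^+/L>1+\delta$. If $z'\in W^u(z)$, then $\Phi_{-s}z$ and $\Phi_{-s}z'$ are eventually closer than $\rho=\varepsilon^{1+\delta}$. The difference in question is then at most $\omega_\rho(\Phi_{-s}z)$. By (O2) this tends to zero in $L^1(\mu)$, hence almost everywhere along a subsequence.

The integral in (3) is at most $\mathbb E\|\phi^-(z)-\phi^-(z')\|_1$, where $z,z'$ are conditionally independent given $\xi$. Dominated convergence applies along the subsequences just found, which proves (3). ∎

### 4.3 The rate of information loss

Let $Y_l\sim\phi(\Phi_lx)$ be conditionally independent observations of one trajectory.

**Lemma 8.** If $u=O(L)$, then both $H(Y_{l+u}\mid Y_l)$ and $H(Y_l\mid Y_{l+u})$ are at most $hu+o(L)$, uniformly in $l$. In the random case this holds in probability. In the periodic case it holds conditionally on $x\in A$ for each Pesin component $A$, with $h=\chi_A$.

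*Proof.* Fix $N$, let $\Phi$ be a composition of at most $N$ consecutive maps, and let $y\in B_j$. For small $\varepsilon$, the $C_0\varepsilon$-neighborhood of $\Phi(B_j)$ has measure at most $C\varepsilon^d\|D\Phi(y)\|_\wedge$, with $C$ independent of $N$. By (O1), at most $C\|D\Phi(y)\|_\wedge$ of the sets $B_i$ meet $\Phi(B_j)$.

The conditional entropy of the observation after the block, given the one before it, is thus at most the mean of $\log(C\|D\Phi(y)\|_\wedge)$, where $y$ is the current position. The same holds backwards, because $\|D\Phi(y)^{-1}\|_\wedge=\|D\Phi(y)\|_\wedge$ by volume preservation.

Sum these bounds over blocks of length $N$ and one remainder. As in Lemma 5, the sum differs from $hu$ by at most $u\delta'_N+O_N(1)$ in $L^1$, where $\delta'_N\to0$. Conditioning on $A$ multiplies this error by at most $1/\mu(A)$. ∎

## 5 Periodic flows in two dimensions

Throughout this section, $T$ is an arbitrary $C^2$ area-preserving diffeomorphism of a closed surface.

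### 5.1 Expired components

**Proposition 9.** Conditionally on $x\in A$, where $A$ is an expired component,
$$\|\operatorname{Law}(X,Y)-\operatorname{Law}(X)\otimes\operatorname{Law}(Y)\|_1\to0.$$

*Proof.* It suffices to prove this along a subsequence of any given subsequence. We may therefore assume that $A'=T^sA$ does not depend on $n$, and that the pointwise conclusion of Lemma 7 holds on $A'$ in both time directions. Put $\mu'=\mu(\cdot\mid A')$ and $p^\pm=\int\phi^\pm d\mu'$. The joint law is $\int\phi^-\otimes\phi^+d\mu'$, with marginals $p^-$ and $p^+$.

*Step 1.* For every bounded measurable $g$,
$$\Big\|\int g\,(\phi^\pm-p^\pm)\,d\mu'\Big\|_1\to0.\tag{4}$$
Suppose this fails for $\phi^-$. Along a subsequence there are then $f_n\in[-1,1]^n$ such that $u_n=\langle f_n,\phi^--p^-\rangle$ satisfies $\int gu_n\,d\mu'\ge c>0$. The functions $u_n$ are bounded and have mean zero. Let $u$ be a weak limit point in $L^2(\mu')$.

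By Mazur's lemma, $u$ is the almost everywhere limit of convex combinations of the $u_n$ with indices tending to infinity. By Lemma 7, it is constant on unstable manifolds off a null set. By (P3), $u=0$. This contradicts $\int gu\,d\mu'\ge c$. The case of $\phi^+$ is symmetric.

*Step 2.* Let $R\subset A'$ be a set from (P2), and let $\nu=\mu(\cdot\mid R)$. Let $\nu^u,\nu^s$ be the laws of the two labels, and let $\theta$ be their joint density with respect to $\nu^u\otimes\nu^s$. Put $\bar\phi^-=\mathbb E_\nu[\phi^-\mid\xi^u]$ and $\bar\phi^+=\mathbb E_\nu[\phi^+\mid\xi^s]$. By (3), up to an error $o(1)$ in $\|\cdot\|_1$,
$$\int\phi^-\otimes\phi^+d\nu=\iint\bar\phi^-(a)\otimes\bar\phi^+(b)\,\theta(a,b)\,d\nu^u(a)\,d\nu^s(b).$$

Approximate $\theta$ within $\delta$ in $L^1(\nu^u\otimes\nu^s)$ by a finite sum $\sum_lg_l(a)g_l'(b)$ of products of bounded functions. This changes the right-hand side by at most $\delta$, for every $n$. By (4),
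$$\int g_l\,\bar\phi^-d\nu^u=\int g_l(\xi^u)\,\phi^-d\nu=\Big(\int g_l\,d\nu^u\Big)p^-+o(1),$$
and similarly for $\bar\phi^+$. Hence $\int\phi^-\otimes\phi^+d\nu$ is within $2\delta+o(1)$ of $p^-\otimes p^+$. Let $\delta\to0$ and average over the countably many sets $R$. ∎

### 5.2 The optimal partition

**Theorem 10 (Likelihood and size).** Fix $r\ge2$. Assume that $\mu(\tau\chi=2)=0$, which excludes at most countably many $\tau$. Then
$$\mathcal I_r\to\mathcal H_r(\tau).$$
Suppose in addition that some admissible partition has $r$ sets of positive measure. Then every optimal sequence of assignments has the following properties.

**(a)** Every limit point of $(p(E_1),\dots,p(E_r))$ is the mass vector of an admissible partition of maximal entropy, and all its entries are positive.

**(b)** No expired component $A$ is split: $\max_k\mathbb P[X\in E_k\mid x\in A]\to1$.

**(c)** The assignments are asymptotically perfectly coherent.

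*Proof.* Proposition 6 gives $\liminf\mathcal I_r\ge\mathcal H_r(\tau)$.

For the converse, let $A_1,A_2,\dots$ be the expired components, let $A_0$ be the rest of $M$, and put $a_i=\mu(A_i)$. Given $\gamma$, let $w_i\in\Delta_r$ be the law of $Z$ conditionally on $x\in A_i$. If $a_0=0$, choose $w_0$ arbitrarily. Conditioning reduces entropy, so Proposition 9 and (E2) give, uniformly in $\gamma$,
$$H(Z\mid Y)\ge\sum_{i\ge1}a_iH(Z\mid Y,\,x\in A_i)=\sum_{i\ge1}a_iH(w_i)-o(1).$$
Therefore
$$I(Z;Y)\le\mathcal J(w)+o(1),\qquad \mathcal J(w):=H\Big(\sum_{i\ge0}a_iw_i\Big)-\sum_{i\ge1}a_iH(w_i).\tag{5}$$

The function $\mathcal J$ is continuous on a compact product of simplices. Fix $i\ge1$, and put $a=a_i$ and $v=\sum_{l\ne i}a_lw_l$. As a function of $w_i$, $\mathcal J$ is a constant plus $\sum_kf_k(w_{ik})$, where
$$f_k(y)=ay\log y-(ay+v_k)\log(ay+v_k),\qquad f_k''(y)=\frac{av_k}{y(ay+v_k)}\ge0.$$
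We can thus replace $w_1,w_2,\dots$ successively by vertices of $\Delta_r$ without decreasing $\mathcal J$. Since $\mu$ has no atoms, the resulting $w$ comes from an admissible partition, and $\mathcal J(w)$ is the entropy of that partition. Hence $\max\mathcal J=\mathcal H_r(\tau)$, the supremum in Definition 4 is attained, and the limit follows.

Now make the additional assumption. Any admissible partition with fewer than $r$ sets can be refined admissibly by splitting one set, so $\mathcal H_r(\tau)>\mathcal H_{r-1}(\tau)$. Every maximizer of $\mathcal J$ therefore gives positive mass to all $r$ labels.

We claim that in a maximizer each $w_i$ with $i\ge1$ is a vertex. Suppose that $w_{ik},w_{il}>0$ with $k\ne l$.

- If $v_k+v_l>0$, then $\mathcal J$ is strictly convex under a transfer of mass between these two entries. This contradicts maximality.
- If $v_k=v_l=0$, then $f_k$ and $f_l$ are the same linear function. Moving all the mass from $l$ to $k$ gives a maximizer with an unused label, which is impossible.

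By (5), every limit point of the vectors $w$ along an optimal sequence maximizes $\mathcal J$. This proves (a) and (b). It also gives $H(Z)\to\mathcal H_r(\tau)$, so $H(Z\mid Y)\to0$. Lemma 3 yields (c). ∎

**Remark 11.**

(a) If no component has expired, and in particular at any fixed flow time, all masses tend to $1/r$.

(b) Suppose that exactly one component has expired, a chaotic sea of mass $a<1$. If $a\le1/r$, all masses again tend to $1/r$. If $a>1/r$, the sea becomes one cluster, and each of the others has mass $(1-a)/(r-1)$.

(c) If $T$ is mixing with metric entropy $h>0$, then $\mathcal I_r\to\log r$ for $\tau<2/h$ and $\mathcal I_r\to0$ for $\tau>2/h$. The transition occurs at $t\sim(\log n)/h$.

(d) All proofs in the periodic case apply unchanged when $\mu$ is normalized area on an invariant subdomain and the observation scheme is defined on that subdomain.

### 5.3 Growing rank

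**Theorem 12 (The value of rank).** Let $(\log r)/L\to\beta\in[0,2]$. For every $\tau\in[0,\infty)$,
$$\frac{\mathcal I_r}{L}\to\int_M\min\{\beta,\,(2-\tau\chi)_+\}\,d\mu.$$
In particular, $I(X;Y)/L\to\int(2-\tau\chi)_+d\mu$. The Kullback–Leibler error of the best DBMR model is $L\int(2-\beta-\tau\chi)_+d\mu+o(L)$.

*Proof. Upper bound.* Let $A$ be a Pesin component, and choose $t'$ with $t'/L\to\tau'>\max\{\tau,2/\chi_A\}$. Condition on $x\in A$. Proposition 9 and (E1) give $I(X;Y_{t'})=o(L)$. By Lemma 8,
$$I(X;Y_t)\le I(X;Y_{t'})+H(Y_t\mid Y_{t'})\le(\tau'-\tau)\chi_AL+o(L).$$
Letting $\tau'$ decrease, we obtain $I(X;Y\mid x\in A)\le(2-\tau\chi_A)_+L+o(L)$.

Let $\iota(x)$ record which of the first $m$ Pesin components contains $x$, if any. Then $I(Z;Y)\le\log(m+1)+I(Z;Y\mid\iota)$. On each of these components, use the smaller of $\log r$ and the bound just proved. On the remainder, use $\log r$. As $m\to\infty$, the remainder decreases to $\{\chi=0\}$, where the integrand equals $\beta$.

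*Lower bound.* Write $b(x)$ for the integrand and fix $\delta>0$. Put $b_\delta=\delta\lfloor(b-\delta)_+/\delta\rfloor$. This function is invariant and finite-valued. It satisfies $b_\delta\ge b-2\delta$, and $b_\delta\le b-\delta$ wherever $b_\delta>0$.

For each positive value $v$ of $b_\delta$, subdivide a fixed smooth triangulation of $M$ uniformly to mesh $\varepsilon^{v/2}$. This gives $O(\varepsilon^{-v})$ cells, each of measure $O(\varepsilon^v)$. For $v=0$ use the trivial partition. Let $Z^*$ consist of the value $v=b_\delta(x)$ and the cell of the corresponding partition that contains $T^sx$. For large $n$, $Z^*$ takes at most $r$ values, and
$$H(Z^*)\ge L\int b_\delta\,d\mu-O(1).$$

Where $v>0$, we have $1-\tau\chi/2\ge(v+\delta)/2$. Apply Lemma 5 with $\delta/4$. Outside a set of vanishing measure, $T^s(B(x,C_0\varepsilon))$ then lies within distance $\varepsilon^{v/2+\delta/4}$ of $T^sx$. The probability that $T^sx$ is this close to a cell boundary is $O(\varepsilon^{\delta/4})$. Together with Lusin's theorem for $b_\delta$, this shows that $Z^*$ is readable from $X$. By symmetry it is readable from $Y$.

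Let $Z=\gamma(X)$ be the guess of $Z^*$. By (E1),
$$I(Z;Y)\ge H(Z^*)-H(Z^*\mid Z)-H(Z^*\mid Y)\ge L\Big(\int b\,d\mu-2\delta\Big)-o(L).$$
This proves the limit. The last two assertions follow from $\mathcal I_n=I(X;Y)$. ∎

## 6 Random flows in any dimension

**Theorem 13 (Lifetime).** Consider a nondegenerate random flow in dimension $d\ge2$, and fix $r\ge2$. The following statements hold in probability.

**(a)** If $\tau<\tau_*$, then $\mathcal I_r\to\log r$. Optimal assignments are asymptotically perfectly coherent, and their masses tend to $1/r$.

**(b)** If $\tau>\tau_*$, then $\mathcal I_r\to0$. In fact,
$$\alpha_n:=\max_{f,g\in[-1,1]^n}\big|\operatorname{Cov}(f_X,g_Y)\big|\to0.$$

**(c)** For every $\tau$, $\;I(X;Y)\ge(d-\tau h)L-o(L)$.

*Proof.* For (a), apply Proposition 6 to a partition with equal masses. The limit $I(Z;Y)\to\log r$ forces $H(Z)\to\log r$ and $H(Z\mid Y)\to0$, so Lemma 3 applies. Part (c) follows from $H(Y)\ge dL-O(1)$ and Lemma 8.

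For (b), the law of $(Z,Y)$ is within $r\alpha_n$ of the product of its marginals. By (E2) it suffices to treat $\alpha_n$. By stationarity we may observe $X$ at time $-s$ and $Y$ at time $t-s$.

Let $\Pi^u$ be the conditional expectation onto the unstable partition from (P4) at time $0$. Let $\Pi^s$ be the one onto the stable partition at time $1$. We regard both as Markov kernels. Neither depends on $T_0$.

*Step 1: two particles with the same observation separate.* Let $z,z'$ be the positions at time $0$ of two particles that are conditionally independent given $X$. For almost every flow, (3) and the symmetry of $\Pi^u$ give
$$\mathbb P[\operatorname{dist}(z,z')<\rho]\le\sum_j\sup_w\int_{B(w,\rho)}\phi_j^-\,d\mu\le\int\sup_w\Pi^u\big(y,B(w,\rho)\big)\,d\mu(y)+o(1).$$
The conditional measures have no atoms, so the last integral tends to zero as $\rho\to0$. Averaging over the flow, we obtain
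$$\lim_{\rho\to0}\limsup_{n\to\infty}\mathbb P[\operatorname{dist}(z,z')<\rho]=0.\tag{6}$$
The argument also applies with $s-N$ in place of $s$, where $N=\lfloor\sqrt L\rfloor$. By stationarity, (6) therefore holds for the positions at time $-N$ as well.

*Step 2: no large-scale correlation remains.* Let $\psi$ be continuous with mean zero. The maps acting between times $-N$ and $0$ are independent of the positions at time $-N$. Hence (6) and Lemma 19 give
$$\mathbb E\sum_j\frac1{p_j}\Big(\int\psi\,\phi_j^-\,d\mu\Big)^2=\mathbb E[\psi(z)\psi(z')]\to0.$$
By Cauchy–Schwarz, $\|\int\psi\,\phi^-d\mu\|_1\to0$ in probability. From any subsequence, extract one along which this holds almost surely for a countable dense set of $\psi$. Then almost surely, simultaneously for all choices of $f_n\in[-1,1]^n$,
$$u_n:=\langle f_n,\phi^--p\rangle\to0\quad\text{weakly in }L^2(\mu).\tag{7}$$

*Step 3: no small-scale correlation remains.* Fix all maps other than $T_0$. For $m\in\mathbb N$, let
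$$R_m=\{y:\Pi^u(y,B(y,\rho))\le m\rho\text{ for all }\rho>0\}.$$
By (P4) and Lebesgue differentiation on the discs, $\mu(R_m)\to1$. The kernel $U_m=\mathbf 1_{R_m}\Pi^u\mathbf 1_{R_m}$ is symmetric, sub-Markov and positive semidefinite. It gives mass at most $2m\rho$ to every ball of radius $\rho$, as one sees by recentering the ball at a point of $R_m$ in the same partition element. Define $U_m'$ from $\Pi^s$ in the same way, and put $V_m(y,E)=U'_m(T_0y,T_0E)$.

By Lemma 20, for almost every $T_0$, all the operators $V_mU_m$ are compact.

Let $f_n,g_n$ attain $\alpha_n$. Let $v_n(w)$ be the conditional mean of $(g_n)_Y$ given the position $w$ at time $1$. Then $\alpha_n=|\langle u_n,v_n\circ T_0\rangle|$. By (3), both $u_n-\Pi^uu_n$ and $v_n-\Pi^sv_n$ tend to zero in $L^2$. Since $|u_n|\le2$ and $|v_n|\le1$, replacing $\Pi^u,\Pi^s$ by $U_m,U'_m$ causes an error $e_m$ that tends to zero uniformly in $n$. Thus
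$$\alpha_n\le|\langle V_mU_mu_n,\,v_n\circ T_0\rangle|+e_m+o(1).$$
By (7) and compactness, $\|V_mU_mu_n\|_2\to0$. Letting $m\to\infty$ and using Fubini's theorem, we find that $\alpha_n\to0$ almost surely along the extracted subsequence. This proves convergence in probability. ∎

**Remark 14.** Suppose that there are $d_+\ge1$ positive and $d_-$ negative exponents, counted with multiplicity. Volume preservation gives $h\le d_+\chi^+$ and $h\le d_-\chi^-$. Hence
$$\tau_*\le\frac{d_++d_-}{h}\le\frac dh,$$
with $\tau_*=d/h$ exactly when there are only two distinct exponents. In every other case, the interval $\tau_*<\tau<d/h$ is nonempty. On it, $X$ determines a positive fraction of the digits of $Y$, in the sense of (c), while no coherent pair of macroscopic mass exists. By Theorems 10 and 12, this does not happen for a mixing surface map.

## 7 Finite data and examples

Suppose that $P$ is replaced by its frequency estimate $\widehat P$ from $S$ independent samples of $(X,Y)$.

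**Proposition 15.** Fix $r$. The following statements hold for every flow and every $t$.

**(a)** If $S/n\to\infty$, the global maximizers of the empirical DBMR objective are optimal in probability. Theorems 10 and 13(a) therefore apply to them, and the empirical likelihood gain is $\mathcal I_r+o(1)$.

**(b)** There is $c>0$ such that, for $n\le S\le cn\log n$, we have $\mathcal C_r(\widehat P)=r$ with probability tending to one. This value is attained by sets consisting of single boxes.

*Proof.* (a) There are at most $r^n2^{rn}$ events of the form $\{(\gamma(X),Y)\in E\}$. By Hoeffding's inequality, the probability that one of their frequencies is wrong by more than $\delta$ is at most $2r^n2^{rn}e^{-2\delta^2S}\to0$. By (E2), the empirical value of $I(\gamma(X);Y)$ is therefore accurate up to $o(1)$, uniformly in $\gamma$.

(b) Call a sample *isolated* if no other sample has the same input or the same output. Since $p_j\le C/n$, this has probability at least $(1-2C/n)^S\ge n^{-1/4}$ for small $c$. The number of isolated samples thus has mean at least $S^{3/4}$. Changing one sample changes this number by at most $5$, so its variance is $O(S)$ by the Efron–Stein inequality. It therefore tends to infinity in probability. Each isolated sample contributes a $1\times1$ block equal to $1$ to the normalized empirical matrix. ∎

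For $n\ll S\le cn\log n$, the likelihood thus reflects the dynamics, while the leading singular values of the unregularized matrix $\widehat P$ do not.

**Example 16 (Double gyre).** The double gyre of [PKNK23] preserves a rectangle. Cutting off its stream function outside a neighborhood of the rectangle gives a smooth area-preserving map of a larger torus. By Remark 11(d), Theorems 10 and 12 apply. They show that DBMR never splits an expired chaotic component and that it balances the remaining mass. This agrees with the experiment in [PKNK23], where DBMR enlarged the gyres while the classical method concentrated on their cores. We do not estimate the resolution at which the limit becomes accurate.

**Example 17 (Coherence without size).** On the torus, let $T(x,y)=(x+y+g(x),\,y+g(x))$ with $g(x)=x-\sin(2\pi x)/(2\pi)$. This map is mixing [LM05]. Its derivative multiplies the product of the coordinates of a positive vector by at least $1+2g'$, so $\chi>0$. Thus $\mathcal I_r\to0$ for $\tau>2/\chi$.

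Nevertheless, $\mathcal C_r(P)\to r$ for every $\tau$. The origin is a fixed point with both eigenvalues equal to $1$. In a suitable norm, $T^{\pm1}$ are therefore $e^\delta$-Lipschitz near it, with $\delta\tau<1/4$. Take $r$ disjoint discs $O_k$ of radius $\varepsilon^{1/2}$ within distance $O(\varepsilon^{1/2})$ of the origin, and put
$$E_k=\{j:B_j\subset O_k\},\qquad F_k=\{i:B_i\subset T^tO_k\}.$$
Both sets have mass at most $\mu(O_k)$. Every point of $O_k$ farther than $C\varepsilon^{3/4}$ from its boundary produces $X\in E_k$ and $Y\in F_k$. Ky Fan's inequality gives the claim. The classical criterion is thus maximal, owing to sets of mass $O(\varepsilon)$, long after all macroscopic coherence has gone.

**Example 18 (Weak eddies).** On $\mathbb T^d$, Definition 1 can be met by an arbitrarily small perturbation of any volume-preserving $C^2$ diffeomorphism $T$.

Choose smooth, compactly supported, divergence-free fields $v_1,\dots,v_d$ on $\mathbb R^d$ with $v_i=e_i$ on $[-2,2]^d$. For every sufficiently large level $m$ and every grid point $y\in2^{-m}\mathbb Z^d/\mathbb Z^d$, define an *eddy* by flowing along the fields $v_i(2^m(\cdot-y))$, $i=1,\dots,d$, in turn. The flow times are independent and uniform in $[-\kappa8^{-m},\kappa8^{-m}]$. Compose all eddies level by level, from coarse to fine.

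The supports have bounded overlap, so level $m$ is $O(\kappa2^{-m})$-close to the identity in $C^2$. For small $\kappa$, the composition converges to a volume-preserving diffeomorphism $\Psi$ that is $O(\kappa)$-close to the identity in $C^2$. All partial compositions are $2$-bi-Lipschitz.

Given $z$ and $\eta$, take $2^{-m}$ comparable to a small multiple of $\eta$. Consider the eddy of level $m$ nearest to the position of $z$ after the coarser levels. It translates that particle by a uniform random vector and does not touch the particles that started outside $B(z,\eta)$. Conditionally on all other eddies, $\Psi(z)$ thus has density at most $C_\kappa\eta^{-3d}$. Independent copies of $T\circ\Psi$ form a nondegenerate random flow.

For instance, let $T$ be the product of a cat map with exponent $\chi$ and the identity of the circle. It has coherent sets forever, so some nondegeneracy is needed in Theorem 13. After the perturbation, the invariant cones of $T$ and $T^{-1}$ persist, and the exponents are close to $\chi,0,-\chi$. Coherent sets then disappear near $\tau=2/\chi$, while information of order $\log n$ survives at least until about $\tau=3/\chi$.

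## 8 Conclusion and outlook

For periodic planar flows and for nondegenerate random flows, the maximum likelihood coherence problem has an explicit solution at fine resolution. The Lyapunov exponents decide which regions can still be divided, and entropy decides how the mass is shared. This explains the preference of DBMR for large sets. Whenever $r$ macroscopic coherent sets exist, the most likely model also attains the maximal degree of coherence in the limit.

The results concern global maximizers and give no guarantee for the alternating algorithm of [GH17]. They determine the masses of the optimal sets, while the shapes depend on lower order terms. The behavior at $\tau=\tau_*$ is not covered for fixed rank. It also remains open whether (1) is the lifetime for generic periodic flows in dimension three.

## Appendix A. The two-point motion

Let $Q$ be the transition operator of $(z,z')\mapsto(T_0z,T_0z')$ on $M^{(2)}=\{(z,z'):z\ne z'\}$. It preserves $\mu\otimes\mu$.

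**Lemma 19.** For a nondegenerate random flow and every bounded measurable $f$ of mean zero, $Q^Nf\to0$ uniformly on compact subsets of $M^{(2)}$ as $N\to\infty$.

*Proof.* By Definition 1, the law of $(T_0z,T_0z')$ has density at most $C\operatorname{dist}(z,z')^{-D}$. The operator $Q$ preserves continuity. By approximation in $L^1$, it therefore maps every bounded measurable function to a continuous function on $M^{(2)}$.

We first prove weak convergence, following [Fog63]. Since $\|Q^Nf\|_2^2-\|Q^{N+1}f\|_2^2\to0$, we have $(\mathrm{Id}-Q^*Q)^{1/2}Q^Nf\to0$. Every weak limit point $g$ of $Q^Nf$ thus satisfies $\|Qg\|_2=\|g\|_2$.

By the equality case of Jensen's inequality, $Q\mathbf 1_{\{g>c\}}$ takes only the values $0$ and $1$ almost everywhere, for every $c$. This function is continuous and $M^{(2)}$ is connected, so it is constant. Hence $\{g>c\}$ has measure $0$ or $1$ for every $c$. As $g$ has mean zero, $g=0$.

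Weak convergence and the density bound give $Q^Nf\to0$ pointwise, and hence in $L^1$. One more application of the density bound gives locally uniform convergence. ∎

## Appendix B. A compactness lemma

**Lemma 20.** Let $U,U'$ be deterministic sub-Markov kernels on $M$ that are symmetric and positive semidefinite on $L^2(\mu)$. Suppose that, from every starting point, they give mass at most $C\rho$ to every ball of radius $\rho$. Let $T=T_0$ be as in Definition 1, and put $V(y,E)=U'(Ty,TE)$. Then $VU$ is almost surely compact on $L^2(\mu)$.

*Proof.* The kernel $V$ has the same properties as $U'$, because $T$ preserves volume and has a bounded Lipschitz constant. Fix an integer $m>d+D+3$. Constants below may depend on $m$.

We show that the positive semidefinite operator $K=(UV)^mU$ has finite expected trace. Then $(V^{1/2}UV^{1/2})^{m+1}=V^{1/2}KV^{1/2}$ is almost surely compact. So are $V^{1/2}U^{1/2}$ and $VU$.

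*Step 1: the trace as a path integral.* Partition $M$ into the Voronoi cells of a maximal $\rho$-separated set. Let $\Pi_\rho$ be the associated conditional expectation and $\pi_\rho(y,y')$ its density. Then
$$\pi_\rho\le C\rho^{-d},\qquad\iint\pi_\rho\,d\mu\,d\mu=1.$$
Since $\Pi_\rho\to\mathrm{Id}$ strongly, Fatou's lemma reduces the claim to a bound on $\mathbb E\operatorname{tr}(\Pi_\rho K\Pi_\rho)$ that is uniform in $\rho$.

Let $\mathbf P$ be the sub-probability law of the path $z_0,\dots,z_{2m+1}$ that starts from $\mu$ and takes the steps $U,V,U,\dots,V,U$. Then
$$\operatorname{tr}(\Pi_\rho K\Pi_\rho)=\int\pi_\rho(z_0,z_{2m+1})\,d\mathbf P.\tag{8}$$

*Step 2: clustered paths are rare.* Call $2m+2$ points *$\eta$-clustered* if they can be covered by $m+2$ sets of diameter at most $\eta$. In any ordering, at least $m$ of the points then lie within distance $\eta$ of an earlier one.

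Suppose that at most three of the points are prescribed, and that the others are generated successively by steps of $U$ or $V$. Each generated point falls within $\eta$ of an earlier point with conditional probability at most $C\eta$. A union bound gives
$$\text{probability of being $\eta$-clustered}\ \le\ C\eta^{m-3}.\tag{9}$$

Let
$$\vartheta=\max_{1\le j\le2m}\ \min_{i\ne j}\operatorname{dist}(z_i,z_j)$$
be the largest isolation radius of an interior point of the path. Join two points when their distance is at most $\vartheta$. Only the two endpoints can be isolated in this graph, so it has at most $m+2$ connected components. The path is therefore $(2m+1)\vartheta$-clustered. By (9), the paths with $\vartheta\le\rho$ contribute at most $C\rho^{m-3-d}$ to (8).

*Step 3: resampling at an isolated point.* Let $\eta=2^l\rho\le1$ with $l\ge0$, and consider the paths with $\eta<\vartheta\le2\eta$. Partition $M$ into $O(\eta^{-d})$ sets $B$ of diameter at most $\eta/2$. For each $B$, fix a point $b\in B$, and let $B'$ be the open $\eta/2$-neighborhood of $B$.

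For each path under consideration, there are an interior index $j$ and a set $B$ such that:

1. $z_j\in B$;
2. all other points lie outside $B'$;
3. the other points, together with $b$, are $(4m+3)\eta$-clustered.

Fix $j$ and $B$. By the symmetry of the kernels, $\mathbf P$ can be generated by drawing $z_j=z$ from $\mu$ and growing two independent arms that end at $z_0$ and $z_{2m+1}$. One arm starts with a $U$-step from $z$. The other starts with a $U'$-step from $w=Tz$, followed by $T^{-1}$.

For arbitrary $z,w\in M$, let $\Theta(z,w)$ be the integral of $\pi_\rho(z_0,z_{2m+1})$ over such pairs of arms, subject to conditions 2 and 3. By condition 2, the function $\Theta$ depends on $T$ only through its restriction to $M\setminus B'$. For $z\in B$ we have $B(z,\eta/2)\subset B'$, so Definition 1 gives
$$\mathbb E\int_B\Theta(z,Tz)\,d\mu(z)\le C\eta^{-D}\,\mathbb E\iint\Theta(z,w)\,d\mu(z)\,d\mu(w).\tag{10}$$

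On the right-hand side, fix $T$ and drop condition 2. The two arms now start from the independent $\mu$-distributed points $z$ and $T^{-1}w$. Reverse both arms, so that they are generated from independent $\mu$-distributed points $z_0$ and $z_{2m+1}$. Their final steps, to $z$ and $T^{-1}w$, have mass at most one and can be omitted.

Given $b$, $z_0$ and $z_{2m+1}$, condition 3 has probability at most $C\eta^{m-3}$ by (9). Since $\pi_\rho$ has integral one, (10) is at most $C\eta^{m-3-D}$.

Summing over $j$, $B$ and the dyadic scales $\eta$ yields
$$\mathbb E\operatorname{tr}(\Pi_\rho K\Pi_\rho)\le C\rho^{m-3-d}+C\sum_{\eta=2^l\rho\le1}\eta^{m-3-d-D}\le C,$$
uniformly in $\rho$. ∎
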